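# A short proof of the convergence rate of the functional kernel expectile estimator under Bernstein's moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the almost complete convergence rate stated by Mohammedi, Bouzebda and Laksaci for the kernel estimator of the functional expectile regression, at a fixed point and for independent data. One exponential Markov inequality handles the bias, the fluctuations and the random denominator together, with no differentiability or positivity assumption. The printed statement needs two corrections: the moment assumption must be taken in Bernstein's form, and the bias exponent must be the Hölder exponent in the covariate. We prove the corrected statement and show that it fails if either correction is omitted.

**Résumé.** Nous donnons une preuve courte de la vitesse de convergence presque complète de l'estimateur à noyau de l'expectile conditionnel, en un point fixé et pour des données fonctionnelles indépendantes. L'énoncé publié demande deux corrections : une condition de moments de type Bernstein et, dans le biais, l'exposant de Hölder relatif à la covariable. Deux contre-exemples montrent qu'aucune ne peut être omise.

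## 1. Introduction

Expectiles, studied by Newey and Powell [12], are obtained from least squares by weighting positive and negative residuals differently. They extend the mean and, like quantiles, describe the tails of a distribution. For a scalar response and a covariate in a semi-metric space, Mohammedi, Bouzebda and Laksaci [10, Theorem 1] stated an almost complete convergence rate for a kernel estimator of the conditional expectile. Their study is continued in [11]. We refer to [1] for nearest neighbour weights, to [8] for a local linear version based on a Bahadur representation, and to [2] for the related robust regression.

The note [10] prints no proof. It writes the estimator as the inverse of a ratio of two kernel sums, and points to Bernstein's inequality and the framework of Ferraty and Vieu [5]. In that framework one bounds the bias and the fluctuations of each sum, keeps the denominator away from zero, and finally inverts the ratio by means of a nonvanishing derivative. Our purpose is to replace these steps by one computation. If the estimator makes a large error, then one of two sums of independent variables with negative mean is nonnegative, and Markov's inequality bounds the probability of this event.

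The ingredients are classical. The reduction of an M-estimator to a sum through a monotone estimating equation goes back to Huber [7], and the exponential bound is the method of Bernstein and Chernoff [3]. Clearing a random denominator is a familiar device in the large deviation theory of kernel regression, for which see [9]. The closest argument for expectiles that we know is that of Patel et al. [13]. They use the strong convexity of the loss to obtain concentration for an unweighted sub-Gaussian sample without covariates, and the first inequality in (3) below is a weighted form of that property. Our contribution is to arrange these ideas so that no auxiliary probabilistic lemma is needed.

We stress that Theorem 1 of [10] is false if read literally, so what we prove is a corrected statement.

* Its moment assumption is introduced in [10] in order to apply Bernstein's inequality, but omits the growth bound on the moments which that inequality requires. We restore the bound. Without it, even almost complete consistency can fail.
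* Its bias term carries the Hölder exponent $b_1$ of the real argument, where the exponent $a_1$ of the covariate is needed. We recover the printed term for all exponents for which it is valid.

We keep the whole range of kernels and bandwidths of [10], and we drop its positivity condition.

Section 2 recalls the estimator. Section 3 contains the theorem and its complete proof. Section 4, which that proof does not use, gives the counterexamples and a variant without the growth bound for a smaller range of bandwidths.

## 2. Model and estimator

Consider independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $p\in(0,1)$, a point $x\in\mathcal F$, a neighbourhood $N_x$ of $x$, and a version of the conditional law of $Y$ given $X$. Write $B(x,h)$ for the closed ball and $u^+=\max(u,0)$, and set

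$$
G_1(t;x')=\mathbb E[(t-Y)^+\mid X=x'],\qquad G_2(t;x')=\mathbb E[(Y-t)^+\mid X=x'],\qquad G=G_1/G_2 .
$$

The conditional expectile $\theta=\theta(p;x)$ minimizes

$$
t\longmapsto \mathbb E\big[p\,((Y-t)^+)^2+(1-p)((t-Y)^+)^2\mid X=x\big].
$$

It therefore satisfies the first-order condition

$$
\mathbb E[\psi(Y-\theta)\mid X=x]=0,\qquad\text{where }\ \psi(u)=p\,u^+-(1-p)(-u)^+ . \tag{1}
$$

Given a kernel $K$ and positive bandwidths $h=h_n\to0$, put $K_i=K(d(x,X_i)/h)$. The estimator of [10] is

$$
\widehat\theta_n=\inf\Big\{t\in\mathbb R:\ \widehat G_n(t)\ge\frac p{1-p}\Big\},\qquad
\widehat G_n(t)=\frac{\sum_{i=1}^n K_i\,(t-Y_i)^+}{\sum_{i=1}^n K_i\,(Y_i-t)^+}. \tag{2}
$$

A ratio with zero denominator is read as $+\infty$. If all the $K_i$ vanish, $\widehat\theta_n$ may be given any value.

Recall that $T_n=O(u_n)$ *almost completely* means that $\sum_n\mathbb P(|T_n|>Au_n)<\infty$ for some constant $A$.

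## 3. Asymptotic behaviour of the estimator

The assumptions of [10] are as follows.

**(A1)** $\phi_x(h_n):=\mathbb P(X\in B(x,h_n))>0$.

**(A2)** For $i=1,2$, the function $G_i(\cdot\,;x)$ is of class $C^1$, and there are $a_i,b_i>0$ such that, for all $t_1,t_2\in\mathbb R$ and $x_1,x_2\in N_x$,
$$|G_i(t_1;x_1)-G_i(t_2;x_2)|\le C\big(d^{a_i}(x_1,x_2)+|t_1-t_2|^{b_i}\big).$$

**(A3)** $\mathbb E[|Y|^m\mid X=x']\le\sigma_m(x')<\infty$ for all integers $m\ge2$ and all $x'\in N_x$.

**(A4)** $K$ is measurable, vanishes outside $[0,1]$, and satisfies $0<C_2<K<C_3<\infty$ on $[0,1]$.

**(A5)** $n\phi_x(h_n)/\log n\to\infty$.

The theorem of [10] also assumes the following condition, which we shall not need.

**(P)** $G_2(\theta;x)>0$ and $\partial_tG(\theta;x)>0$.

Bernstein's form of (A3) reads as follows.

**(A3′)** Assumption (A3) holds with $\sigma_m(x')\le m!\,L^m$ for some constant $L$.

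By the exponential series, (A3′) is equivalent to $\sup_{x'\in N_x}\mathbb E[e^{s|Y|}\mid X=x']<\infty$ for some $s>0$.

**Theorem 1.** *Assume (A1), (A2), (A3′), (A4) and (A5). There is a constant $A$ such that, for all large $n$,*

$$
\mathbb P\left(|\widehat\theta_n-\theta|>A\Big(h_n^{a_1}+\sqrt{\frac{\log n}{n\phi_x(h_n)}}\Big)\right)\le\frac2{n^2}.
$$

*In particular, almost completely,*

$$
|\widehat\theta_n-\theta|=O(h_n^{a_1})+O\left(\sqrt{\frac{\log n}{n\phi_x(h_n)}}\right).
$$

**Proof.** Dividing $K$ by $C_3$ does not change (2), so we may assume $0<c\le K\le1$ on $[0,1]$. Write

$$
q=\min(p,1-p),\qquad \phi=\phi_x(h),\qquad \lambda=\sqrt{\frac{\log n}{n\phi}},\qquad Z_i=\psi(Y_i-\theta).
$$

*Reduction to a sum.* Suppose that $\sum K_i>0$. The function $S(t)=\sum K_i\psi(Y_i-t)$ is continuous and piecewise linear, with slopes between $-\sum K_i$ and $-q\sum K_i$. The inequality in (2) says that $S(t)\le0$. Hence $S(\widehat\theta_n)=0$, and comparison with $S(\theta)=\sum K_iZ_i$ gives

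$$
q\,|\widehat\theta_n-\theta|\sum K_i\ \le\ \Big|\sum K_iZ_i\Big|\ \le\ |\widehat\theta_n-\theta|\sum K_i . \tag{3}
$$

Thus, for every $r>0$,

$$
\big\{q\,|\widehat\theta_n-\theta|>r\big\}\subset\Big\{\sum K_i(Z_i-r)\ge0\Big\}\cup\Big\{\sum K_i(-Z_i-r)\ge0\Big\}. \tag{4}
$$

This inclusion also covers the case where all the $K_i$ vanish, because both sums are then zero.

*The conditional mean.* Let $\mu(x')=\mathbb E[Y\mid X=x']$. Since $\psi(u)=pu+(2p-1)(-u)^+$ and $t-(t-Y)^+=\min(Y,t)$, we have

$$
\mathbb E[Z_1\mid X_1=x']=p(\mu(x')-\theta)+(2p-1)G_1(\theta;x'),\qquad \mu(x')=\lim_{t\to\infty}\big(t-G_1(t;x')\big).
$$

Take $n$ so large that $B(x,h)\subset N_x$. By (A2), on this ball $G_1(\theta;\cdot)$ and $\mu$ differ from their values at $x$ by at most $Ch^{a_1}$. So (1) yields

$$
\big|\mathbb E[Z_1\mid X_1=x']\big|\le2Ch^{a_1}\qquad\text{for }x'\in B(x,h). \tag{5}
$$

*Markov's inequality.* Let $V=|Y_1-\theta|+1$. By (A3′) there are $s,M>0$ such that $\mathbb E[V^2e^{sV}\mid X_1=x']\le M$ on $N_x$. Fix a sign, and put

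$$
r=2Ch^{a_1}+\frac{M+2}{c}\,\lambda,\qquad U_i=K_i(\pm Z_i-r).
$$

For large $n$ we have $\lambda\le s$ and $r\le1$, by (A5). Then $|U_1|\le V\mathbf 1_{\{X_1\in B(x,h)\}}$. Moreover, (5) and $\mathbb EK_1\ge c\phi$ give $\mathbb EU_1\le-(M+2)\lambda\phi$. From $e^u\le1+u+u^2e^{|u|}$ we obtain

$$
\mathbb Ee^{\lambda U_1}\le1-(M+2)\lambda^2\phi+M\lambda^2\phi=1-\frac{2\log n}{n}. \tag{6}
$$

By Markov's inequality and independence, $\mathbb P(\sum U_i\ge0)\le(\mathbb Ee^{\lambda U_1})^n\le n^{-2}$. Now (4) gives $\mathbb P(|\widehat\theta_n-\theta|>r/q)\le2n^{-2}$. ∎

**Remark 2.** Replacing $(Y,p)$ by $(-Y,1-p)$ changes the signs of $\theta$ and $\widehat\theta_n$ and exchanges the roles of $G_1$ and $G_2$. So Theorem 1 also holds with $\max(a_1,a_2)$ in place of $a_1$.

The bias term printed in [10] is $O(h_n^{b_1})$. Assumption (A2) forces $b_1=1$: we have $b_1\le1$ because $G_1(\cdot\,;x)$ is not constant, and $b_1\ge1$ because $G_1(t;x)/t\to1$ as $t\to\infty$. Theorem 1 therefore gives the printed rate whenever $\max(a_1,a_2)\ge1$. For every other pair $(a_1,a_2)$, Proposition 3(ii) provides a counterexample to that rate.

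## 4. Some comments

### Some remarks on the hypotheses

We first show that neither correction can be omitted.

**Proposition 3.** *Let $\mathcal F=[0,1]$ with its usual distance, let $X$ be uniform, and take $x=0$ and $K=\mathbf 1_{[0,1]}$.*

*(i) Let $Y$ be independent of $X$, with a continuous distribution function and finite moments of all orders. Suppose that (A3′) fails, as it does for a lognormal $Y$. Then, for each $p\in(0,1)$, there are bandwidths $h_n\to0$ such that (A1)–(A5) and (P) hold and*
$$\sum_n\mathbb P\big(|\widehat\theta_n-\theta|>1/2\big)=\infty .$$

*(ii) Let $a=\max(a_1,a_2)<1$ and $Y=X^a+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. Take $p=1/2$ and $h_n=n^{-1/4}$. Then (A1)–(A5), (A3′) and (P) hold with $b_1=b_2=1$, but*
$$\frac{|\widehat\theta_n-\theta|}{h_n^{b_1}+\sqrt{\log n/(n\phi_x(h_n))}}\longrightarrow\infty\quad\text{in probability.}$$

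**Proof.** Here $\phi_x(h)=h$ for $h\le1$, and $N=\sum K_i$ is binomial with mean $nh_n$. The inequalities in (A2) hold because $u\mapsto u^+$ is 1-Lipschitz and, in case (ii), $|x_1^a-x_2^a|\le|x_1-x_2|^{a_i}$. In both cases the conditional distribution function $F$ at $x$ is continuous, so $\partial_tG_1=F$ and $\partial_tG_2=F-1$ are continuous. At $\theta$ we have $pG_2=(1-p)G_1$ and $G_1+G_2>0$. Hence $G_1$, $G_2$ and $\partial_tG=(FG_2+(1-F)G_1)/G_2^2$ are positive there, which proves (P).

(i) Since $|Z_1|\ge q|Y_1-\theta|$, we have $\mathbb Ee^{|Z_1|/(2k)}=\infty$ for every integer $k\ge1$. Equivalently, $\sum_n\mathbb P(|Z_1|>2k\log n)=\infty$. We can therefore split $\{2,3,\dots\}$ into consecutive finite blocks $I_1,I_2,\dots$ such that

$$
\min I_k\ge k^2,\qquad\sum_{n\in I_k}\mathbb P(|Z_1|>2k\log n)\ge1 .
$$

Set $h_n=k\log n/n$ for $n\in I_k$. Then $h_n\le\log n/\sqrt n\to0$, (A5) holds, and $\sum_n\mathbb P(|Z_1|>2nh_n)=\infty$.

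The event $\{1\le N\le2nh_n\}$ has probability tending to one. Given $N=j$ in this range, $\sum K_iZ_i$ has the law of $Z_1+\dots+Z_j$, a sum of independent centred variables. Chebyshev's inequality gives

$$
\mathbb P(|Z_2+\dots+Z_j|>nh_n)\le\frac{2\,\mathbb EZ_1^2}{nh_n}\longrightarrow0 .
$$

So, for large $n$,

$$
\mathbb P\Big(1\le N\le2nh_n,\ \Big|\sum K_iZ_i\Big|>nh_n\Big)\ge\tfrac12\,\mathbb P(|Z_1|>2nh_n).
$$

On the event on the left, the deterministic inequality (3) gives $|\widehat\theta_n-\theta|>1/2$. Summing over $n$ proves the claim.

(ii) Assumptions (A3′) and (A5) are clear. Here $\theta=0$, and $\widehat\theta_n$ is the average of those $Y_i$ for which $X_i\le h_n$. Given $N=j\ge1$, it has mean $h_n^a/(1+a)$ and variance at most $2/j$. Since $N/n^{3/4}\to1$ in probability,

$$
\widehat\theta_n=\frac{n^{-a/4}}{1+a}+O_{\mathbb P}(n^{-3/8}).
$$

The denominator in the statement is $O(n^{-1/4})$, and $a<1$. ∎

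Part (i) uses the classical idea that one large observation can prevent complete convergence, as in Erdős [4]. Together with Theorem 1, it shows that in this independent model (A3′) is necessary and sufficient for the rate to hold for all bandwidths allowed by (A5).

If $n\phi_x(h_n)$ grows at least like a power of $n$, the moments may grow arbitrarily fast. It is enough to add a truncation in the manner of Fuk and Nagaev [6].

**Proposition 4.** *Assume (A1)–(A4), with each $\sigma_m$ bounded on some neighbourhood of $x$. Assume also that $n\phi_x(h_n)\ge n^\delta$ for some $\delta>0$ and all large $n$. Then the almost complete rate of Theorem 1 holds.*

**Proof.** Follow the proof of Theorem 1, with $M$ now a bound for $\mathbb E[V^2\mid X_1=x']$ near $x$. Since $e^{\min(u,1)}\le1+u+u^2$ for all real $u$, the bound (6) holds for $\mathbb Ee^{\min(\lambda U_1,1)}$. Hence, for each fixed $m\ge2$ and large $n$,

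$$
\mathbb P\Big(\sum U_i\ge0\Big)\le\mathbb P\Big(\sum\min(\lambda U_i,1)\ge0\Big)+n\,\mathbb P(\lambda U_1>1)\le n^{-2}+n\lambda^m\,\mathbb E|U_1|^m .
$$

We have $\mathbb E|U_1|^m=O(1)$ and $\lambda\le n^{-\delta/2}\sqrt{\log n}$. For $m\ge7/\delta$ the last term is $o(n^{-2})$, and (4) concludes the proof. ∎

### Some remarks on the proof

Two choices make the argument short. The first is to work with $S$ instead of the ratio $\widehat G_n$. The slope bounds for $S$ hold on the whole line and for every sample. There is thus no need for a preliminary consistency result, a Taylor expansion of $G$, uniformity in $t$, or condition (P). Of (A2), only the bound $\sup_t|G_1(t;x')-G_1(t;x)|\le Cd^{a_1}(x,x')$ is used, so discrete responses satisfying it are covered too.

The second is to keep the threshold $r$ inside the weighted sum in (4). Dividing (3) by $\sum K_i$ would call for one concentration inequality for the numerator and another for the denominator, as in the treatment of the case $p=1/2$ in [5]. In (6), the negative mean of $U_1$ absorbs both the bias and the second-order term, and samples with few or no points in the ball need no separate treatment.

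This comparison is with the scheme of [5] to which [10] points. We have not had access to the detailed proofs of [10] or [11].

### Some perspectives

In Theorem 1, independence serves only to factorize $\mathbb E\exp(\lambda\sum U_i)$. Since (4) is deterministic, a suitable bound on this quantity for dependent observations would give a rate in that setting as well. Vector responses would need a further argument, because the reduction to two signs in (4) is one-dimensional. We do not treat either extension here.

## References

[1] I. M. Almanjahie, S. Bouzebda, Z. Chikr Elmezouar, A. Laksaci, "The functional kNN estimator of the conditional expectile: uniform consistency in number of neighbors", *Stat. Risk Model.* (2021), doi:10.1515/strm-2019-0029.

[2] N. Azzedine, A. Laksaci, E. Ould-Saïd, "On robust nonparametric regression estimation for a functional regressor", *Stat. Probab. Lett.* **78** (2008), 3216–3221.

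[3] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations", *Ann. Math. Stat.* **23** (1952), 493–507.

[4] P. Erdős, "On a theorem of Hsu and Robbins", *Ann. Math. Stat.* **20** (1949), 286–291.

[5] F. Ferraty, P. Vieu, *Nonparametric Functional Data Analysis. Theory and Practice*, Springer, 2006.

[6] D. Kh. Fuk, S. V. Nagaev, "Probability inequalities for sums of independent random variables", *Theory Probab. Appl.* **16** (1971), 643–660.

[7] P. J. Huber, "Robust estimation of a location parameter", *Ann. Math. Stat.* **35** (1964), 73–101.

[8] O. Litimein, A. Laksaci, B. Mechab, S. Bouzebda, "Local linear estimate of the functional expectile regression", *Stat. Probab. Lett.* (2022), article 109682.

[9] D. Louani, "Some large deviations limit theorems in conditional nonparametric statistics", *Statistics* **33** (1999), 171–196.

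[10] M. Mohammedi, S. Bouzebda, A. Laksaci, "On the nonparametric estimation of the functional expectile regression", *C. R. Math.* **358** (2020), no. 3, 267–272.

[11] M. Mohammedi, S. Bouzebda, A. Laksaci, "The consistency and asymptotic normality of the kernel type expectile regression estimator for functional data", *J. Multivariate Anal.* **181** (2021), article 104673.

[12] W. K. Newey, J. L. Powell, "Asymmetric least squares estimation and testing", *Econometrica* **55** (1987), 819–847.

[13] S. R. Patel, S. Gupte, S. Pachal, Prashanth L. A., S. P. Bhat, "Reinforcement learning with an expectile-based objective", arXiv:2602.09300, 2026.
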